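# Helly numbers and relaxations of polyhedra

Claude

*Autonomous unpublished manuscript*

**Abstract** Conforti and Del Pia proved that the closed convex hull of a polyhedron $P\subseteq\mathbb R^n$ minus the interior of a polyhedron with $h\ge2$ facets is determined by the relaxations of $P$ with at most $n(h-1)$ inequalities. We show that, for every nonempty closed set $S$ with finite Helly number $H(S)$, the convex hull of $P\cap S$ is determined by the relaxations with at most $H(S)-\dim S$ inequalities. If $H(S)$ is infinite, no bound exists. The result holds in a colorful form, and for finite intersections of convex sets. It gives a colorful strengthening of the theorem of Conforti and Del Pia with the same number $n(h-1)$. It also gives the bound $h(2^p(n-p+1)-1)-n$ for the convex hull when $p$ variables must in addition be integer. This bound is tight for $2\le p\le n<h$.

**Keywords** Mixed integer programming · Disjunctive programming · Polyhedral relaxations · Helly numbers

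**Mathematics Subject Classification** 90C11 · 90C57 · 52A35

## 1 Introduction

Given a nonempty set $S\subseteq\mathbb R^n$ and a convex set $C\subseteq\mathbb R^n$, let
$$C_S:=\operatorname{conv}(C\cap S).$$
The *Helly number* $H(S)$ is the least $N$ such that every finite family of convex sets with no common point in $S$ has a subfamily of at most $N$ sets with no common point in $S$. It is infinite if there is no such $N$. We set
$$q(S):=H(S)-\dim S,$$
where $\dim S$ is the dimension of the affine hull $\operatorname{aff}S$. As in [8], $\mathcal R^q(A,b)$ is the family of polyhedra defined by at most $q$ inequalities of a system $Ax\le b$. Our main result is the following.

**Theorem 1** *Let $S\subseteq\mathbb R^n$ be a nonempty closed set with finite Helly number. Every polyhedron $P=\{x\in\mathbb R^n:Ax\le b\}$ satisfies*
$$P_S=\bigcap_{R\in\mathcal R^{q(S)}(A,b)}R_S.\tag{1}$$
*More generally, if $q\ge q(S)$ and $\mathcal F_1,\dots,\mathcal F_q$ are nonempty finite families of convex sets in $\mathbb R^n$, then*
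$$\bigcap_{C_1\in\mathcal F_1,\dots,C_q\in\mathcal F_q}(C_1\cap\dots\cap C_q)_S\ \subseteq\ \bigcup_{j=1}^q\Big(\bigcap_{C\in\mathcal F_j}C\Big)_S.\tag{2}$$

Section 2 contains the proof. There we also show that no bound of this kind exists when $H(S)$ is infinite, and that (1) extends to epigraphs of convex functions with the same number of inequalities. First we describe two consequences for disjunctive and mixed integer programming.

For polyhedra $P$ and $L$, write $P\backslash L:=\overline{\operatorname{conv}}(P-\operatorname{int}L)$, where "$-$" is the set difference. If $\operatorname{int}L$ contains no feasible point of a mixed integer program, the inequalities valid for $P\backslash L$ are disjunctive cuts in the sense of Balas [3]. Conforti and Del Pia [8] prove that, if $L$ has $h\ge2$ facets, then
$$P\backslash L=\bigcap_{R\in\mathcal R^{n(h-1)}(A,b)}R\backslash L,\tag{3}$$
and that the number $n(h-1)$ cannot be lowered. We will see that $S=\mathbb R^n-\operatorname{int}L$ has Helly number at most $nh$, so that $q(S)\le n(h-1)$. Theorem 1 then gives a stronger conclusion with the same number.

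**Theorem 2** *Let $L\subseteq\mathbb R^n$ be a polyhedron with $h\ge2$ facets. For $j=1,\dots,n(h-1)$, let $P^j$ be the polyhedron defined by a system $A^jx\le b^j$ with at least one inequality. If a point lies in none of the sets $P^j\backslash L$, then one inequality can be chosen from each system so that the point is not in $R\backslash L$, where $R$ is the polyhedron defined by the chosen inequalities.*

Equality (3) is the case in which all the systems coincide. Theorem 1 also allows integrality constraints to be kept together with the disjunction.

**Theorem 3** *Let $0\le p\le n$, let $L\subseteq\mathbb R^n$ be a full-dimensional polyhedron with $h\ge2$ facets, and let*
$$S=(\mathbb Z^p\times\mathbb R^{n-p})-\operatorname{int}L,\qquad q=h\big(2^p(n-p+1)-1\big)-n.$$
*Then $P_S=\bigcap_{R\in\mathcal R^q(A,b)}R_S$ for every polyhedron $P=\{x\in\mathbb R^n:Ax\le b\}$. Whenever $2\le p\le n<h$, there are such $L$ and $P$ for which the equality fails with $q-1$ in place of $q$.*

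For $p=0$ the number $q$ is $n(h-1)$. We do not claim that Theorem 3 is tight for the remaining parameters, or that $q(S)$ is optimal for each individual set $S$.

The results preceding (3) concern splits: Balas and Perregaard [4] treat the 0/1 case, and Andersen et al. [1] the general case. Another known instance of (1) is that the integer hull of a rational polygon is determined by pairs of inequalities ([7], see also [6]), in agreement with $q(\mathbb Z^2)=4-2$.

For general $S$, the best earlier bound that we know comes from the theory of binding constraints of Scarf [12] and Hoffman [10]. If a linear function has a finite supremum over $P\cap S$, then $H(S)-1$ of the inequalities give the same supremum [2, Proposition 1.2]. Hence $H(S)-1$ inequalities determine the closure of $P_S$ when $P\cap S\neq\emptyset$. In the setting of (3) this gives only $nh-1$. Theorem 1 shows that the whole dimension can be subtracted from the Helly number for every closed set.

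The proof in [8] counts the positive components of extreme rays in a projection cone, and so it needs a finite union of polyhedra. Theorem 1 needs no such structure. For example, if $S$ is $\mathbb Z^2$ minus a proper sublattice, then $H(S)\le6$ [9, Theorem 1.2], and four inequalities suffice.

The last step of our proof follows Lovász's proof of the colorful Helly theorem (see [5]), which De Loera et al. [9] adapt to common points in a discrete set $S$. Generic objectives are used to obtain unique optima in [2], and our Lemma 2 uses the maximal determinant argument of Auerbach's lemma. The main new ingredient is Lemma 3, which bounds the number of binding constraints when the unknown is a representation of a point as a convex combination.

## 2 Proof of main result

A family of convex sets $C_1,\dots,C_m$ is *$S$-critical* if it has no common point in $S$, but for each $j$ there is a point $y^j\in S\cap\bigcap_{i\ne j}C_i$. We call $y^j$ a *witness* for $C_j$. The Helly number $H(S)$ is the supremum of the sizes of the $S$-critical families.

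**Lemma 1** *Let $H(S)$ be finite and let $K$ be a convex set that meets $S$. Then $H(S\cap K)\le H(S)$ and $1\le q(S\cap K)\le q(S)$.*

*Proof* Intersecting the members of an $(S\cap K)$-critical family with $K$ gives an $S$-critical family. This proves the first inequality. Applied to $S\cap E$, where $E=\operatorname{aff}(S\cap K)$, it gives $q(S\cap K)\le q(S\cap E)$.

Suppose that there is a point $y\in S-E$, and let $E'=\operatorname{aff}(E\cup\{y\})$. Let $C_1,\dots,C_m\subseteq E$ be $(S\cap E)$-critical. Since $\operatorname{conv}(C_j\cup\{y\})\cap E=C_j$, the sets $\operatorname{conv}(C_j\cup\{y\})$ together with $E$ form an $(S\cap E')$-critical family, in which $y$ is a witness for $E$. Hence $q(S\cap E)\le q(S\cap E')$. Repeating this step gives $q(S\cap E)\le q(S)$.

Finally, a single point has Helly number 1 and dimension 0. The lower bound follows by intersecting $S\cap K$ with one of its points. □

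The next lemma supplies the sets that account for the term $\dim S$.

**Lemma 2** *Let $K\subseteq\mathbb R^d$ be convex, let $T\subseteq K$ be compact with $\dim T=d$, and let $W\subseteq K$ be finite. Let $g:K\to\mathbb R$ be continuous and convex, nonnegative on $T$ and negative on $W$. Suppose that no nonzero affine function $\alpha$ satisfies $|\alpha|\le g$ on $T$. Then there is a $T$-critical family of $d+1$ convex sets, each containing $W$.*

*Proof* For $\epsilon>0$ and $y\in T$, let $\xi(y)=(1,y)/(g(y)+\epsilon)\in\mathbb R^{d+1}$. Choose $z^0,\dots,z^d\in T$ maximizing $|\det(\xi(z^0),\dots,\xi(z^d))|$. The maximum is positive, so these points are affinely independent.

Let $\alpha_i$ be the affine function equal to $g(z^i)+\epsilon$ at $z^i$ and to $0$ at $z^k$ for $k\ne i$. Then
$$\xi(y)=\sum_{i=0}^d\frac{\alpha_i(y)}{g(y)+\epsilon}\,\xi(z^i),\qquad y\in T.$$
By Cramer's rule and the choice of the points, $|\alpha_i|\le g+\epsilon$ on $T$. Since $\dim T=d$, the coefficients of $\alpha_i$ stay bounded as $\epsilon\to0$. Every limit $\alpha$ satisfies $|\alpha|\le g$ on $T$, and so it is zero. Thus $\alpha_i\to0$ as $\epsilon\to0$.

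For $i=0,\dots,d$, define
$$g_i:=g-\sum_{k=0}^d\alpha_k+(d+1)\alpha_i,\qquad D_i:=\{y\in K:g_i(y)<0\}.$$
The sets $D_i$ are convex, and they contain $W$ if $\epsilon$ is small enough. They have no common point in $T$, because $\sum_ig_i=(d+1)g$. For $i\ne k$ we have $g_i(z^k)=-\epsilon$, so $z^k$ is a witness for $D_k$. □

Fix a point $x\in\mathbb R^n$, a closed ball $B$, and a continuous convex function $f:B\to\mathbb R$. For a compact set $T\subseteq B$, a *representation of $x$ in $T$* is a probability measure $\mu$ with mean $x$ that is supported on at most $n+1$ points of $T$. Its *cost* is $\int f\,d\mu$. Let $v(T)$ be the least cost of a representation, with $v(T)=\infty$ if there is none.

By Carathéodory's theorem, $v(T)$ is finite exactly when $x\in\operatorname{conv}T$, and then the minimum is attained by compactness. Allowing larger finite supports does not change $v(T)$, since the weights on a given support solve a linear program with $n+1$ equations. Enlarging $T$ cannot increase $v(T)$. We need two further facts.

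(a) If $T^1\supseteq T^2\supseteq\cdots$ are compact, then $v(T^k)\to v(\bigcap_kT^k)$.

(b) If $t<v(T)<\infty$, there is an affine function $\ell$ with $\ell\le f$ on $T$ and $\ell(x)>t$.

For (a), the values $v(T^k)$ are nondecreasing and at most $v(\bigcap_kT^k)$. If they are bounded, a convergent subsequence of optimal points and weights gives a representation in $\bigcap_kT^k$ whose cost is their limit. For (b), strictly separate $(x,t)$ from the closed convex set $\operatorname{conv}\{(y,t'):y\in T,\ t'\ge f(y)\}$. The separating hyperplane is not vertical, because $x\in\operatorname{conv}T$.

**Lemma 3** *Let $S\subseteq B$ be nonempty and compact, with finite Helly number. Let $C_1,\dots,C_m$ be compact convex sets, and let*
$$T=S\cap\bigcap_{i=1}^mC_i,\qquad T_j=S\cap\bigcap_{i\ne j}C_i.$$
*If $v(T_j)<v(T)<\infty$ for $j=1,\dots,m$, then $m\le q(S)-1$.*

*Proof* We may assume $m\ge1$. Among all families of $m$ compact convex sets that satisfy the hypothesis, take one for which $d=\dim T$ is largest. Let $E=\operatorname{aff}T$, and note that $x\in E$. We first show that
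$$v(T_j\cap E)<v(T),\qquad j=1,\dots,m.\tag{4}$$

Suppose instead that $v(T_j\cap E)=v(T)$ for some $j$. Then $T_j\not\subseteq E$. Let $\rho(y)$ be the distance from $y$ to $C_j$, and let
$$t^*=\inf\{\rho(y):y\in T_j-E\},\qquad\gamma=\max_iv(T_i)<v(T).$$
We construct a compact convex set $C'\supseteq C_j$ such that
$$T_j\cap C'\not\subseteq E\quad\text{and}\quad v(T_j\cap C')>\gamma.\tag{5}$$

Assume first that the infimum is attained at a point $y^*$. Then $t^*>0$, since $T_j\cap C_j=T\subseteq E$. Let $C'=\operatorname{conv}(C_j\cup\{y^*\})$. By convexity of $\rho$, every point of $C'$ other than $y^*$ satisfies $\rho<t^*$. Hence $T_j\cap C'\subseteq(T_j\cap E)\cup\{y^*\}$. Since $x\in E$ and $y^*\notin E$, no representation of $x$ in this set gives positive weight to $y^*$. So $v(T_j\cap C')\ge v(T_j\cap E)>\gamma$, and (5) holds.

Assume now that the infimum is not attained. Then $T_j\cap\{\rho\le t^*\}\subseteq T_j\cap E$, so the value of $v$ on this set exceeds $\gamma$. By (a), the set $C'=\{\rho\le t\}$ satisfies (5) for $t$ slightly larger than $t^*$.

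Replace $C_j$ with $C'$. The sets $T_i$ can only grow, so their values remain at most $\gamma$. The set $T$ grows to $T_j\cap C'$. By (5), the new family satisfies the hypothesis and has a larger $\dim T$. This contradiction proves (4).

Let $\Lambda$ be the set of affine functions $\ell$ on $E$ with $\ell\le f$ on $T$. By (4) and (b), some $\ell\in\Lambda$ satisfies
$$\ell(x)>\max_jv(T_j\cap E).\tag{6}$$
The set $\Lambda$ is closed and convex, and it contains no line because $\operatorname{aff}T=E$. It is therefore the sum of the convex hull of its extreme points and its recession cone [11, Theorem 18.5]. Functions in the recession cone are nonpositive on $T$, and hence at $x$. So we can take $\ell$ in (6) to be an extreme point of $\Lambda$.

Let $g=f-\ell$ on $B\cap E$. Then $g\ge0$ on $T$. If an affine function $\alpha$ on $E$ satisfies $|\alpha|\le g$ on $T$, then $\ell\pm\alpha\in\Lambda$, and so $\alpha=0$. By (6), $g$ has negative integral with respect to an optimal representation of $x$ in $T_j\cap E$. Hence there is $y^j\in T_j\cap E$ with $g(y^j)<0$.

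Lemma 2, applied in $E$, gives a $T$-critical family $D_0,\dots,D_d$ whose members contain $y^1,\dots,y^m$. The family
$$C_1,\dots,C_m,D_0,\dots,D_d$$
is $(S\cap E)$-critical. Indeed, a common point in $S$ would lie in $T$ and in every $D_i$. Moreover $y^j$ is a witness for $C_j$, and each $D_i$ has a witness in $T$. Thus $m+d+1\le H(S\cap E)$. Since $\dim(S\cap E)=d$, Lemma 1 gives $m+1\le q(S\cap E)\le q(S)$. □

**Lemma 4** *Let $\mathcal T$ be a finite family of compact subsets of $B$ whose convex hulls contain $x$. The convex function $f$ can be chosen so that $x$ has exactly one optimal representation in each $T\in\mathcal T$.*

*Proof* Let $\Pi$ be the space of polynomials on $\mathbb R^n$ of degree at most $2n+1$. For $T\in\mathcal T$, consider the function $f\mapsto\min_\mu\int f\,d\mu$ on $\Pi$, where $\mu$ ranges over the representations of $x$ in $T$. It is finite and concave, so it is differentiable almost everywhere [11, Theorem 25.5]. Choose $f\in\Pi$ at which all these functions are differentiable, and so close to the polynomial $\|y\|^2$ that its Hessian is positive definite on $B$.

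Each optimal representation $\mu$ in $T$ defines a supergradient $\varphi\mapsto\int\varphi\,d\mu$ at $f$. Hence two optimal representations give the same integral to every $\varphi\in\Pi$. The union of their supports has at most $2n+2$ points. For each of these points, some product of at most $2n+1$ affine functions equals $1$ there and vanishes at the others. So the two representations coincide. □

These lemmas give the main result.

*Proof of Theorem 1* Equality (1) follows from (2) by letting $q=q(S)$ and letting each $\mathcal F_j$ consist of the sets defined by the single inequalities of $Ax\le b$.

Let $x$ belong to the left-hand side of (2). For each choice of $C_1,\dots,C_q$, fix a finite subset of $S\cap C_1\cap\dots\cap C_q$ whose convex hull contains $x$. Let $Y$ be the union of these subsets, and let $B$ be a closed ball containing $Y$. Replace $S$ with $S\cap B$, and each set $C$ in the families with $\operatorname{conv}(C\cap Y)$. The point $x$ remains in the left-hand side of (2), the right-hand side can only shrink, and $q\ge q(S)$ still holds by Lemma 1. So we may assume that all the sets are compact and lie in $B$.

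Consider the intersections of $S$ with any number of sets from the families, including $S$ itself. Choose $f$ by Lemma 4 for those intersections whose convex hull contains $x$. Then choose $C_1\in\mathcal F_1,\dots,C_q\in\mathcal F_q$ so that $T=S\cap C_1\cap\dots\cap C_q$ has the largest value $v(T)$. This value is finite. Since $q\ge q(S)$, Lemma 3 gives an index $j$ with $v(T_j)=v(T)$.

Let $\mu$ be the optimal representation of $x$ in $T_j$. For every $C\in\mathcal F_j$, the choice of $C_1,\dots,C_q$ implies
$$v(T_j)\le v(T_j\cap C)\le v(T)=v(T_j).$$
An optimal representation in $T_j\cap C$ is thus optimal in $T_j$, and so it equals $\mu$. Hence the support of $\mu$ lies in $S$ and in every $C\in\mathcal F_j$. This proves (2). □

Lemma 3 also shows that a convex objective function requires no additional inequalities.

**Corollary 1** *Let $S$ and $P$ be as in Theorem 1, and let $f:\mathbb R^n\to\mathbb R$ be convex. For a convex set $C$, let $C_{S,f}=\operatorname{conv}\{(y,t):y\in C\cap S,\ t\ge f(y)\}$. Then*
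$$P_{S,f}=\bigcap_{R\in\mathcal R^{q(S)}(A,b)}R_{S,f}.$$

*Proof* Let $(x,t)$ belong to the right-hand side. By Theorem 1, $x\in P_S$. For a large enough ball $B$ we therefore have $v(P\cap S\cap B)<\infty$, and $v(R\cap S\cap B)\le t$ for all $R\in\mathcal R^{q(S)}(A,b)$. Take a minimal subsystem whose polyhedron $R$ satisfies $v(R\cap S\cap B)=v(P\cap S\cap B)$. By Lemmas 1 and 3, it has fewer than $q(S)$ inequalities. Hence $v(P\cap S\cap B)\le t$, and $(x,t)\in P_{S,f}$. The other inclusion is clear. □

*Remark* If $\dim(P\cap S)=\dim S$, the relative interiors of the sets $R_S$ have a common point. Closure then commutes with their intersection [11, Theorem 6.5], so (1) also holds for closed convex hulls.

Some assumption is needed for this. Let $S\subseteq\mathbb R^3$ consist of the plane $x_3=0$ and the point $(0,0,1)$. Helly numbers are subadditive under unions [9, Proposition 2.4], so $H(S)\le4$ and $q(S)=1$. The system $x_3\ge\frac12\pm x_1$ has the single solution $(0,0,1)$ in $S$. For each of its two inequalities alone, the closed convex hull contains the whole line $\{(0,t,1):t\in\mathbb R\}$. In Theorem 2 we avoid this difficulty by perturbing $L$.

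For the applications we use the equality
$$H(\mathbb Z^p\times\mathbb R^{n-p})=2^p(n-p+1),\tag{7}$$
stated by Hoffman [10] and proved by Averkov and Weismantel [2, Theorem 1.1]. We also need a refinement of subadditivity.

**Lemma 5** *Let $M\subseteq\mathbb R^n$ satisfy $2\le H(M)<\infty$. Let $D_1,\dots,D_h$ be convex sets, with $h\ge2$, such that $S=M\cap\bigcup_iD_i$ is nonempty. Then $H(S)\le h(H(M)-1)$.*

*Proof* Let $C_1,\dots,C_m$ be $S$-critical, with witnesses $y^1,\dots,y^m$. Partition the indices into sets $J_1,\dots,J_h$ so that $y^j\in D_i$ for $j\in J_i$. If some $J_i$ contains every index, the family is $(M\cap D_i)$-critical, and $m\le H(M)\le h(H(M)-1)$.

Otherwise, for each nonempty $J_i$, the sets $C_j$ with $j\in J_i$, together with $D_i\cap\bigcap_{k\notin J_i}C_k$, form an $M$-critical family. Here $y^j$ is a witness for $C_j$, and any $y^k$ with $k\notin J_i$ is a witness for the last set. So $|J_i|\le H(M)-1$ for every $i$. □

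*Proof of Theorem 2* Let $x$ be the given point. If $L$ is not full-dimensional, then $R\backslash L=R$ for every polyhedron $R$, and we choose inequalities violated by $x$.

Otherwise write $L=\{y:c^iy\le\delta^i,\ i=1,\dots,h\}$. Scale all inequalities so that the vectors $c^i$ and the rows of each $A^j$ have norm at most 1. For $\epsilon>0$, let
$$S(\epsilon)=\bigcup_{i=1}^h\{y:c^iy\ge\delta^i-\epsilon\}.$$
For a polyhedron $Q$ given by a system, let $Q(\epsilon)$ be obtained by adding $\epsilon$ to each right-hand side. Lemma 5 with $M=\mathbb R^n$ gives $q(S(\epsilon))\le n(h-1)$.

Fix $j$, and take an inequality $ay\le\beta$ that is valid for $P^j\backslash L$ and violated by $x$. By Farkas' lemma, for each $i$ some nonnegative combination of the inequalities $A^jy\le b^j$, $-c^iy\le-\delta^i$ is either $0\le-1$, or $ay\le\beta'$ with $\beta'\le\beta$. For small $\epsilon$, the same multipliers show that $ay<ax$ on $P^j(\epsilon)\cap S(\epsilon)$. So we can fix $\epsilon>0$ such that $x\notin\operatorname{conv}(P^j(\epsilon)\cap S(\epsilon))$ for every $j$.

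By (2), there is a choice of one inequality from each system whose polyhedron $R$ satisfies $x\notin\operatorname{conv}(R(\epsilon)\cap S(\epsilon))$. This convex hull contains the open $\epsilon$-neighborhood of $\operatorname{conv}(R-\operatorname{int}L)$, and hence it contains $R\backslash L$. □

We turn to lower bounds. The first shows that the Helly number in Theorem 1 has to be finite, and that $q(S)$ is always within a factor $\dim S+1$ of the optimal number.

**Proposition 1** *Let $S\subseteq\mathbb R^n$ be nonempty and let $q\ge1$. If $P_S=\bigcap_{R\in\mathcal R^q(A,b)}R_S$ for every system $Ax\le b$ and its polyhedron $P$, then $H(S)\le(\dim S+1)q$.*

*Proof* Let $y^1,\dots,y^m$ be the witnesses of an $S$-critical family, with $m\ge2$. Let $Ax\le b$ consist of linear descriptions of the $m$ polytopes $\operatorname{conv}\{y^i:i\ne j\}$. Then $P\cap S=\emptyset$, and each inequality is violated by at most one witness.

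The convex sets $R_S\subseteq\operatorname{aff}S$ have empty intersection. By Helly's theorem, so do at most $\dim S+1$ of them. The corresponding relaxations use at most $(\dim S+1)q$ inequalities, and these must cut off all $m$ witnesses. □

It remains to prove Theorem 3, where the work lies in the construction showing tightness.

*Proof of Theorem 3* Let $M=\mathbb Z^p\times\mathbb R^{n-p}$. The set $S$ is the intersection of $M$ with a union of $h$ closed half-spaces, so it is closed and has dimension $n$. By (7) and Lemma 5, $q(S)\le q$, and Theorem 1 gives the equality.

Now let $2\le p\le n<h$. We describe a configuration of $2^p(n-p+1)-1$ points, and then place one copy at each facet of $L$.

Let $d=n-p$, and write points as $y=(z,w)\in\mathbb R^p\times\mathbb R^d$. Put $w_0:=1-\sum_{k=1}^dw_k$. Let $e^0=0$, let $e^1,\dots,e^d$ be the unit vectors of $\mathbb R^d$, and define
$$V=\{(u,e^k):u\in\{0,1\}^p,\ 0\le k\le d\}-\{0\}.$$
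For $u\in\{0,1\}^p$, let
$$\sigma_u(z)=(d+1)(p+1)\sum_{i:u_i=1}(1-z_i)+\sum_{i:u_i=0}z_i.$$
This function vanishes at $u$ and is at least 1 at every other point of $\{0,1\}^p$. With each point $(u,e^k)\in V$ we associate the inequality
$$w_k\le\sigma_u(z).\tag{8}$$
It is violated by $(u,e^k)$ and by no other point of $V$. All points of $V$ satisfy
$$z_i\le1\ \ (1\le i\le p),\qquad w_k\le1\ \ (1\le k\le d),\qquad w_0\ge0,\qquad\sigma_u(z)\ge0\ \ (u\ne0).\tag{9}$$
They also satisfy $s(y)\ge1$, where $s(y)$ is the sum of the $n$ coordinates of $y$. Let $\Omega$ be the set of points that strictly satisfy all of (8), (9) and $s(y)\le1$.

*Claim. Let $y\in M\cap\operatorname{conv}(V\cup\Omega)$ satisfy $s(y)\ge1$. Then $y$ violates one of the inequalities (8). If it violates only one, then it is the associated point of $V$.*

The point $y=(z,w)$ satisfies (9). Define $u\in\{0,1\}^p$ by setting $u_i=1$ exactly when $z_i=1$. The other coordinates of $z$ are nonpositive.

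If $u\ne0$, then $0\le\sigma_u(z)=\sum_{i:u_i=0}z_i\le0$. On $V\cup\Omega$, the function $\sigma_u$ is nonnegative and vanishes only at the points $(u,e^k)$. So $y$ is a convex combination of these points, with weights $w_0,\dots,w_d$. It violates the inequality of $(u,e^k)$ exactly when $w_k>0$, and the claim follows in this case.

If $u=0$, then $s(y)=\sum_iz_i+1-w_0\ge1$ forces $z=0$ and $w_0=0$. So $\sum_{k=1}^dw_k=1$, and $y$ violates the inequality of $(0,e^k)$ exactly when $w_k>0$. This happens for some $k\ge1$. If it happens for only one $k$, then $w_k\le1$ forces $w=e^k$. The claim is proved.

Let $\Gamma$ be the open cone of directions along which the slack of every nonconstant inequality defining $\Omega$ strictly increases. The vector $r=(-\mathbf 1,-(p+1)\mathbf 1)$ belongs to $\Gamma$. Indeed, along $r$ the slack of (8) with $u=0$ grows at rate 1. For $u\ne0$, the function $\sigma_u$ grows at rate at least $d(p+1)+2$, while each of $w_0,\dots,w_d$ grows at rate at most $d(p+1)$. The other inequalities are immediate.

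For $i=1,\dots,h$, let $o^i=(i,i^2,\dots,i^n)$. We construct linear bijections $\Phi_i$ such that
$$\Phi_i(M)=M,\qquad\Phi_i(o^k-o^i)\in\Gamma\quad\text{for }k\ne i.\tag{10}$$
First replace $(z_1,z_2)$ with $(z_2-(2i-1)z_1,\ z_1)$, leaving the other coordinates unchanged. This map is unimodular, and the image of $o^k-o^i$ has $z_1-z_2=(k-i)^2$. Then apply $y\mapsto y+t(z_1-z_2)r$, with $t$ a positive integer. Since $r$ is integral and its first two coordinates are equal, this map and its inverse preserve $M$. Let $\Phi_i$ be the composition. As $t\to\infty$, the vector $\Phi_i(o^k-o^i)/t$ tends to $(k-i)^2r\in\Gamma$. We fix $t$ large enough for (10).

Any $n+1$ of the points $o^i$ are affinely independent, and $h>n$. So their convex hull is a full-dimensional simplicial polytope. Let $F$ index the $n$ vertices of a facet, and let $a$ be its outer unit normal. Keeping the maps $\Phi_i$ fixed, apply to all the points $o^i$ a generic rational linear map close to the identity. Then (10) still holds, and we may assume that $a$ takes distinct values on the points of each finite set $\Phi_i^{-1}(V)$.

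Let $\tau$ be a large positive integer such that every $\tau o^i$ is integral, and define
$$\phi_i(y)=\Phi_i(y-\tau o^i),\qquad V_i=\phi_i^{-1}(V),\qquad Y=\bigcup_{i=1}^hV_i,$$
$$L=\{y:s(\phi_i(y))\le1,\ i=1,\dots,h\}.$$
Each $\phi_i$ maps $M$ onto $M$. By (10), for large $\tau$ it maps $V_k$ and $\tau o^k$ into $\Omega$ whenever $k\ne i$. Hence the sets $V_i$ are disjoint, $|Y|=q+n$, and $\tau o^1\in\operatorname{int}L$. Since $p\ge2$, the point $\phi_i^{-1}(\mathbf 1,0)$ violates the $i$th inequality of $L$ and no other. So $L$ is full-dimensional with exactly $h$ facets, and $Y\subseteq S=M-\operatorname{int}L$.

For $i\in F$, let $y^i$ be the maximizer of $a$ on $V_i$, and let $Z=\{y^i:i\in F\}$. For large $\tau$ the set $Z$ spans a hyperplane, whose suitably oriented unit normal tends to $a$. Fix $i\in F$. If $y\in V_i-\{y^i\}$, then $y-y^i$ does not depend on $\tau$, and $a(y-y^i)<0$. If $y\in V_k$ with $k\notin F$, then $(y-y^i)/\tau$ tends to $o^k-o^i$, and $a(o^k-o^i)<0$. So for large $\tau$ all points of $Y-Z$ lie strictly on the same side of $\operatorname{aff}Z$.

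Take a point $x$ strictly on that side and close enough to the barycenter of $Z$. Then
$$x\notin\operatorname{conv}Z,\qquad x\in\operatorname{conv}(Z\cup\{y\})\quad\text{for every }y\in Y-Z.\tag{11}$$

Let the system defining $P$ consist of a linear description of $\operatorname{conv}Y$, together with one inequality for each $y\in Y-Z$. For $y\in V_i$, this is the inequality (8) associated with $\phi_i(y)$, written in the coordinates $\phi_i$. It is violated by $y$ and by no other point of $Y$. In particular $Z\subseteq P\cap S$.

Conversely, let $y\in P\cap S$. For some $i$, the point $\phi_i(y)$ satisfies the hypothesis of the claim. The system contains all the inequalities (8) of the $i$th copy, except that of $y^i$ when $i\in F$. The claim therefore gives $i\in F$ and $y=y^i$. Thus $P\cap S=Z$, and $x\notin P_S$ by (11).

Finally, let $R\in\mathcal R^{q-1}(A,b)$. Each inequality of the system cuts off at most one of the $q$ points of $Y-Z$. So $R$ contains $Z$ and some point of $Y-Z$, and (11) gives $x\in R_S$. Hence the equality fails with $q-1$ in place of $q$. □
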